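# The Existence of Ergodic Marginals

Claude

*Autonomous unpublished manuscript*

**Summary.** A null recurrent Markov chain $Z(n)$ has no limiting distribution, but a function $X(n)=f(Z(n))$ of it may have one. Earlier work starts with $f$ and asks whether $X(n)$ converges. This paper starts with the chain and asks whether a suitable $f$ exists. Let $Z$ be irreducible, aperiodic and null recurrent on a countable space, and let $m(n)$ be the largest atom of the law of $Z(n)$. We show that *(a)* if $m(n)=o(1/\log\log n)$, then every distribution on a complete separable metric space is the limiting distribution of some $f(Z(n))$, and *(b)* there is a reversible chain of this kind, with $m(n)=O(\log\log\log n/\log\log n)$, for which every such limit is a point mass. This locates the critical rate to within a factor $\log\log\log n$.

## 1. Background

Lavine [2003] studies nonergodic chains that, after a change of variables, take the form $Z(n)=(X(n),Y(n))$ with $X(n)$ converging in distribution. We call such an $X$ an *ergodic marginal*. Sufficient conditions for a given $X$ to be ergodic also appear in Hobert [2001], Liu and Wu [1999] and Meng and van Dyk [1999]. We ask which chains admit such a change of variables at all, and with which limits. We know of no earlier treatment of this question.

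The state space $\mathcal Z$ is countable, and $K(z,w)$ is the probability of a step from $z$ to $w$. Any function $f(Z)$ can be completed to a change of variables, so only $f$ matters. Fix an initial state, let $p_n$ be the law of $Z(n)$, and put
$$p_n(x)=\sum_z p_n(z)x(z),\qquad m(n)=\max_z p_n(z).$$

Suppose $m(n)\ge c>0$ infinitely often. By tightness, any limit of $f(Z(n))$ then has an atom of size at least $c$. So $m(n)\to0$ is necessary if every target is to be attainable, and it is natural to guess that it is sufficient.

A classical argument gives a partial answer. Label the states independently at random according to the target. If $m(n)=o(1/\log n)$, Hoeffding's inequality and the Borel–Cantelli lemma show that the labels work. This is the Borel property of summability theory (Hill [1951]). It makes no use of the Markov property, and for general sequences of laws its rate cannot be improved.

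**Example 1** For $k=1,2,\dots$ take a new set of $2k$ points and list the uniform distributions on its $k$-point subsets. The resulting sequence has $m(n)=O(1/\log n)$. For each $k$, any set $B$ contains or misses one of these subsets. Hence $p_n(B)$ can converge only to 0 or 1.

For null recurrent chains the answer is different in two ways. Section 2 shows that $\log n$ can be replaced by $\log\log n$. Section 3 shows that some rate is still needed, so the natural guess is false.

Several ingredients come from elsewhere. The chaining argument is that of Dudley [1967], and rounding with feedback is the idea behind sigma-delta quantization (Daubechies and DeVore [2003]). Bernshteyn [2020] uses the local lemma to obtain equidistributed labellings of groups. Girão, Kittipassorn and Popielarz [2017] use an invariant measure to colour directed graphs. The tree in Section 3 is the non-two-colourable hypergraph of Pach, Tardos and Tóth [2009].

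## 2. An Existence Theorem

Either of the following conditions will suffice.
$$m(n)\log\log n\to0,\qquad\text{Condition A}$$
$$\sup_z K^n(z,z)\to0.\qquad\text{Condition B}$$
For an irreducible chain, Condition A does not depend on the initial state, because $p_l(z)K^n(z,w)\le m(n+l)$.

**Theorem 1 (Existence Theorem)** *Let $Z(n)$ be irreducible, aperiodic and null recurrent on a countable space, and let Condition A or Condition B hold. For every probability measure $\pi$ on a complete separable metric space $\mathcal X$ there is $f:\mathcal Z\to\mathcal X$ such that $f(Z(n))$ converges in distribution to $\pi$ from every initial state.*

We quote three results.

* *Orey [1962].* For an irreducible, aperiodic, recurrent chain and any initial laws $\nu,\nu'$, we have $\|\nu K^n-\nu'K^n\|_1\to0$.
* *McDiarmid [1989].* If $F$ is a function of independent variables and changing the $z$th changes $F$ by at most $d_z$, then $\Pr[|F-\mathbf EF|>t]\le2\exp(-2t^2/\sum d_z^2)$.
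* *The local lemma* (Alon and Spencer [2016], Lemma 5.1.1). Take finitely many events, each determined by some members of a family of independent variables. Suppose there are weights $y(E)\in(0,1)$ with $\Pr[E]\le y(E)\prod(1-y(E'))$, the product being over the other events that share a variable with $E$. Then with positive probability none of the events occurs.

States to which the chain is likely to return soon will be labelled at random. Lemma 1 shows that, on such states, the laws $p_n$ take very few essentially different values. The other states will be labelled by Lemma 3.

**Lemma 1** *Let $K$ be any transition kernel on a countable space, with any initial law. For $\eta>0$ put $H=\{z:K(z,z)\ge\eta\}$ and $\|x\|=\sup_{z\in H}|x(z)|$. For $N\ge2$ and $0<\lambda\le1$, the times $0,\dots,N$ can be divided into at most $C(\lambda^{-1}\log N)^9$ intervals, on each of which $\|p_n-p_{n'}\|\le\lambda$. The constant $C$ depends only on $\eta$.*

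**Proof.** Set $p_n=0$ for $n<0$. For integers $L\ge1$ put
$$S_L(n)=L^{-2}\sum_{|r|<L}(L-|r|)\,p_{n+r},\qquad \Delta_L=S_L-S_{2L}.$$
The main step is the inequality
$$\sum_{n\in\mathbb Z}\|\Delta_L(n)\|^8\le CL.\tag{1}$$
By Fatou's lemma it is enough to prove (1) with $K$ replaced by $aK$, uniformly in $1/2\le a<1$. Halving $\eta$, we may therefore assume that $K$ is substochastic and $\sum_n\|p_n\|_1<\infty$.

Write
$$q_z(\ell)=K^\ell(z,z),\qquad \gamma_z=L^{-1}\sum_{\ell=0}^{4L}q_z(\ell)\le5.$$
By the strong Markov property, the expected number of visits to $z$ in any $4L$ consecutive times is at most $L\gamma_z$. Hence
$$|\Delta_L(n)(z)|\le\gamma_z.\tag{2}$$

For $0<|\theta|\le\pi$ let $x_\theta=\sum_ne^{i\theta n}p_n$. Fix $\ell\ge1$ and put $\zeta=e^{i\theta\ell}$. Then $x_\theta=y+\zeta x_\theta K^\ell$ with $\|y\|_1\le\ell$. Move the diagonal terms of $K^\ell$ to the left, take absolute values and sum over states:
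$$\sum_z|1-\zeta q_z(\ell)|\,|x_\theta(z)|\le\ell+\sum_z(1-q_z(\ell))\,|x_\theta(z)|.$$
For $0\le q\le1$, the identity $|1-\zeta q|^2-(1-q)^2=q|1-\zeta|^2$ gives $|1-\zeta q|-(1-q)\ge q|1-\zeta|^2/2$. Therefore
$$\sum_zq_z(\ell)\,|1-e^{i\theta\ell}|^2\,|x_\theta(z)|\le2\ell.\tag{3}$$

Put $t=\min(1,L|\theta|)$. For $z\in H$ and $\rho=\gamma_zt/18$, we claim that
$$\sum_{\ell=1}^{4L+1}q_z(\ell)\,|1-e^{i\theta\ell}|^2\ge cL\gamma_z\rho^2,\tag{4}$$
where $c>0$ depends only on $\eta$.

Suppose first that $|\theta|\le\rho$. The number of $\ell\in[0,4L]$ with $\theta\ell$ within $\rho$ of $2\pi\mathbb Z$ is at most
$$(3\rho/|\theta|)(L|\theta|+2)\le9\rho L/t=L\gamma_z/2.$$
The other $\ell\in[0,4L]$ carry at least half of $\sum_{\ell\le 4L} q_z(\ell)=L\gamma_z$, and (4) follows.

If instead $|\theta|>\rho$, use $q_z(\ell+1)\ge\eta q_z(\ell)$ and
$$|1-e^{i\theta\ell}|+|1-e^{i\theta(\ell+1)}|\ge|1-e^{i\theta}|\ge2\rho/\pi.$$
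Terms $\ell$ and $\ell+1$ together are then at least $2\eta q_z(\ell)\rho^2/\pi^2$. Summing over $0\le\ell\le4L$ again gives (4).

Summing (3) over $\ell\le4L+1$ and applying (4), we get
$$\sum_{z\in H}\gamma_z^3|x_\theta(z)|\le CL/t^2.$$
The Fourier transform of $\Delta_L$ in the time variable is $x_\theta$ multiplied by
$$\frac{\sin^4(L\theta/2)}{L^2\sin^2(\theta/2)}\le Ct^2\min\{1,(L\theta)^{-2}\}.$$
Parseval's identity now gives
$$\sum_n\sum_{z\in H}\gamma_z^6\,|\Delta_L(n)(z)|^2\le CL^2\int_{-\pi}^{\pi}\min\{1,(L\theta)^{-4}\}\,d\theta\le CL.$$
Together with (2), this proves (1).

Return to the original kernel and let $J=\lceil\log_2N\rceil$, so that
$$p_n=S_{2^J}(n)+\sum_{j=0}^{J-1}\Delta_{2^j}(n).$$
Apply the map $u\mapsto\operatorname{sign}(u)(|u|-\lambda/4J)_+$ to every coordinate of each $\Delta_{2^j}(n)$. Call the resulting sum $\tilde p_n$. Then $\|p_n-\tilde p_n\|\le\lambda/4$.

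By (1), the modified $\Delta_L$ is nonzero on $H$ for at most $CL(J/\lambda)^8$ values of $n$. Its increments have norm at most $3/L$, and those of $S_{2^J}$ have norm at most $2/N$. Thus
$$\sum_{0\le n<N}\|\tilde p_{n+1}-\tilde p_n\|\le CJ^9\lambda^{-8}.$$
Divide the times according to the cumulative length of $\tilde p$, in units of $\lambda/2$. ∎

The next lemma prepares for Lemma 3.

**Lemma 2** *Let $F_w$ be finitely many functions of finitely many independent random signs $\xi_z$. Suppose that changing $\xi_z$ changes $F_w$ by at most $2c(w,z)$, where*
$$0\le c(w,z)\le\delta\le1,\qquad r_w:=\sum_zc(w,z)\le1,\qquad\sum_wc(w,z)\le2.$$
*Put $c_w=\max_zc(w,z)$. Then, with positive probability,*
$$|F_w-\mathbf EF_w|\le16\sqrt\delta\,r_w+Cc_w^{2/5}\quad\text{for all }w,$$
*where $C$ is an absolute constant.*

**Proof.** Let $T_{w,l}=\{z:c(w,z)>2^{-l}\}$ and $n_{w,l}=|T_{w,l}|\le2^l$. Write $F_w-\mathbf EF_w=\sum_{l\ge1}Y_{w,l}$, where
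$$Y_{w,l}=\mathbf E[F_w\mid\xi_z,\ z\in T_{w,l}]-\mathbf E[F_w\mid\xi_z,\ z\in T_{w,l-1}].$$
Only finitely many terms are nonzero, and they have $2^{-l}<c_w$. For each of them consider the event
$$E_{w,l}=\Big\{|Y_{w,l}|>8\sqrt\delta\,n_{w,l}2^{-l}+\sqrt{24\,l\,2^{-l}}\Big\}.$$
Condition on the signs in $T_{w,l-1}$. McDiarmid's inequality applies with $\sum d_z^2\le16n_{w,l}4^{-l}$ and gives
$$\Pr[E_{w,l}]\le2\exp(-8\delta n_{w,l}-3l)\le4^{-l}\exp(-8\delta n_{w,l}).$$

Give $E_{w,l}$ the weight $4^{-l}$. A given sign enters at most $2^{l+1}$ events of level $l$, so the events involving it have total weight at most $4\delta$. Since $1-y\ge e^{-2y}$ for $y\le1/4$, the local lemma applies. To finish, sum the thresholds over $l$, using $\sum_ln_{w,l}2^{-l}\le2r_w$. ∎

**Lemma 3** *Let $K$ have a positive $\sigma$-finite invariant measure $\mu$. For $s>1$ put*
$$A=s^{-1}\sum_{l\ge0}(1-1/s)^lK^l.$$
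*If $V$ is finite and $A(z,z)\le\delta\le1$ on $V$, then there is a function $\xi$, equal to $\pm1$ on $V$ and to $0$ elsewhere, with*
$$\sup_{w\in\mathcal Z}|A\xi(w)|\le C\delta^{1/3}.$$
*The constant $C$ is absolute.*

**Proof.** We use three properties of $A$.

*(i)* $A(w,z)\le A(z,z)$, by stopping the chain at $z$.

*(ii)* If $x$ has finite support, then $Ax\le\max\{0,\max_{x(z)>0}Ax(z)\}$ everywhere, by stopping the chain on $\{x>0\}$.

*(iii)* Let $\Phi$ be a nonnegative diagonal matrix on $V$. As matrices on $V$, $I+A\Phi$ is invertible and $0\le(I+A\Phi)^{-1}A\le A$.

To see *(iii)*, note that $A$ is the Green function of the continuous-time chain with generator $(s-1)(K-I)$, killed at rate 1. Further killing at rate $\Phi$ gives a Green function $A^\Phi$ with $0\le A^\Phi\le A$ and $(I+A\Phi)A^\Phi=A$. The inverse of $I+A\Phi$ is $I-A^\Phi\Phi$.

*Feedback.* Put $\kappa=\delta^{1/3}$. Fix a smooth, odd, nondecreasing $\chi$ with $\chi(t)=1$ for $t\ge1$. Given values $x(z)\in[-1,1]$ on a set $D\subset V$, complete them by the equations
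$$x(z)=-\chi(u(z)/\kappa)\quad(z\in V\setminus D),\qquad u=Ax,\tag{5}$$
with $x=0$ outside $V$. A solution exists by Brouwer's theorem. It is unique by *(iii)*, since the difference of two solutions $u$ is annihilated by some $I+A\Phi$.

By the implicit function theorem, $u$ depends smoothly on the given values. Differentiating (5) once and twice, and using *(iii)* and *(i)*, we find for $z\in D$ and $w\in V$ that
$$0\le\frac{\partial u(w)}{\partial x(z)}\le A(w,z),\qquad
\Big|\frac{\partial^2u(w)}{\partial x(z)^2}\Big|\le\frac C{\kappa^2}\sum_yA(w,y)A(y,z)^2\le C\kappa A^2(w,z).\tag{6}$$

*Rounding.* Let $V_i=\{z\in V:2^{-i-1}<\mu(z)\le2^{-i}\}$. Begin with $D=\emptyset$ and treat the nonempty $V_i$ in increasing order of $i$.

At step $i$, add $V_i$ to $D$ with its current values. By uniqueness, this does not change $u$. Then replace those values by independent random signs with the same means, and solve (5) again. For $w\in D$, let $F_w$ be the new value of $u(w)$. Replacing the values one at a time, Taylor's theorem and (6) give
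$$|\mathbf EF_w-u(w)|\le C\kappa A^2(w,V_i).$$

For $z\in V_i$, the identity $\mu A=\mu$ gives
$$\sum_{w\in D}A(w,z)\le2,\qquad A(w,z)\le2^{1-r}\quad(w\in V_{i-r}).$$
So Lemma 2 applies with $c=A$. Choose an outcome of positive probability that satisfies its conclusion. For $w\in V_{i-r}$, $r\ge0$, step $i$ then changes $u(w)$ by at most
$$C\kappa A^2(w,V_i)+16\sqrt\delta\,A(w,V_i)+C\min(\delta,2^{1-r})^{2/5}.$$
Summed over the step that decides $w$ and all later steps, these changes total at most $C\kappa$.

A state $w$ can receive the sign $+1$ only if its value just before was greater than $-1$, which requires $u(w)<\kappa$. So at the end $u\le C\kappa$ wherever $\xi=+1$. By *(ii)*, $A\xi\le C\kappa$ everywhere. The lower bound is symmetric. ∎

**Proof of Theorem 1.** We first establish the following statement.

$(*)$ *For each $\gamma>0$ there is $n(\gamma)$ such that every finite set $V$ carries signs $\xi$, extended by zero, with $|p_n(\xi)|\le\gamma$ for all $n\ge n(\gamma)$.*

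Choose $\delta$ so that the bound in Lemma 3 is at most $\gamma/3$. Under Condition B, choose $s$ so large that $A(z,z)\le\delta$ for every $z$. Otherwise take $s=2/\delta$.

On the part of $V$ where $A(z,z)\le\delta$, use the signs of Lemma 3. They contribute at most
$$\gamma/3+\|p_nA-p_n\|_1\le\gamma/3+s\|p_{n+1}-p_n\|_1.$$
By Orey's theorem this is at most $2\gamma/3$ for large $n$, uniformly in $V$. This settles $(*)$ under Condition B.

Under Condition A it remains to treat $V\cap H'$, where $H'=\{z:A(z,z)>\delta\}$. For $z\in H'$ we have $\sum_{l\ge1}(1-1/s)^lK^l(z,z)>1$. So there is $l_0$, depending only on $s$, such that $K^l(z,z)\ge1/(2l_0)$ for some $1\le l\le l_0$. With $Q=l_0!$ it follows that $K^Q(z,z)\ge(2l_0)^{-Q}$ on $H'$.

Let $\|\cdot\|$ now denote the supremum over $H'$, and apply Lemma 1 to $K^Q$ in each residue class modulo $Q$. For $i\ge0$ and $j\ge1$, the times $n\le2^{2^j}$ fall into at most $C2^{9(i+j)}$ classes, within which the laws differ by at most $2^{-i}$. Fix a representative of each class, and let $p_{n,i}$ be the law at the representative of $n$.

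Let $\mathcal V_{i,j}$ consist of those vectors $p_{n,i}$ and $p_{n,i+1}-p_{n,i}$ whose norm is at most $2^{1-i}$. All of the differences qualify. This set has at most $C2^{18(i+j)}$ members, and each member $v$ has $\sum_{z\in H'}v(z)^2\le2^{2-i}$. For independent fair signs on $V\cap H'$,
$$\Pr\Big[|v(\xi)|>12\sqrt{(i+j)2^{-i}}\Big]\le2e^{-18(i+j)}.$$
For some $j_0$ independent of $V$, we can therefore choose the signs to avoid all these events with $j\ge j_0$.

Given a large $n$, take the least $j$ with $n\le2^{2^j}$ and the greatest $i_0$ with $m(n)\le2^{-i_0}$. On $H'$,
$$p_n=p_{n,i_0}+\sum_{i\ge i_0}(p_{n,i+1}-p_{n,i}).$$
The signs on $V\cap H'$ thus contribute at most
$$C\sqrt{m(n)\big(\log\log n+\log(1/m(n))\big)}.\tag{7}$$
This tends to zero by Condition A, which proves $(*)$.

Now let $V$ be any subset of $\mathcal Z$. Since $p_n(z)\to0$ for each $z$, we can choose, alternately, increasing times $n_j\ge n(1/(j+1))$ and finite sets $W_j\uparrow\mathcal Z$, with $W_0=\emptyset$, such that
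$$p_n(W_{j-1})\le1/j\quad(n\ge n_j),\qquad p_n(W_j)\ge1-1/j\quad(n\le n_j).$$
On $V\cap(W_j\setminus W_{j-1})$ use the signs of $(*)$ with $\gamma=1/j$. Then $|p_n(\xi)|\le4/j$ for $n_j\le n\le n_{j+1}$ and $j\ge2$. So $V$ splits into two parts whose probabilities differ by $o(1)$.

Split $\mathcal Z$ in this way, then split each part, and so on. Let $U(z)\in[0,1]$ be the number whose binary digits record the parts containing $z$. Each part of generation $r$ has probability tending to $2^{-r}$, so $U(Z(n))$ converges in distribution to the uniform law.

Skorokhod's construction, which matches nested partitions of $\mathcal X$ into small sets with nested partitions of $[0,1)$ into intervals, gives an almost everywhere continuous map $g$ carrying the uniform law to $\pi$. Take $f=g\circ U$. The continuous mapping theorem gives convergence from the fixed initial state, and Orey's theorem extends it to all others. ∎

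## 3. A Nonexistence Theorem

**Theorem 2 (Nonexistence Theorem)** *There is an irreducible, reversible, null recurrent chain on a countable space, with $K(z,z)\ge1/2$ for all $z$ and*
$$m(n)=O\Big(\frac{\log\log\log n}{\log\log n}\Big),$$
*such that, from every initial state and for every set $B$, the numbers $\underline p=\liminf p_n(B)$ and $\overline p=\limsup p_n(B)$ satisfy*
$$\overline p-\underline p\ \ge\ \min(\underline p,\,1-\overline p).\tag{8}$$
*In particular, if $f(Z(n))$ has a limiting distribution on a complete separable metric space, that distribution is a point mass.*

Label the nodes of a finite rooted tree, other than the root, with 0 and 1. Either some set of siblings is labelled entirely 0, or some branch is labelled entirely 1. The same holds with 0 and 1 exchanged. We build finite *stages* in which most of the mass visits each branch in turn, and the remaining mass later visits each set of siblings.

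A stage has two kinds of component. A *trap* of mean $L$ is a single state, left with probability $1/L$ at each step. A *delay* of mean $D$ is a row of $D/4$ states, each left with probability $1/4$. Crossing a delay takes at least $D/4$ steps, with mean $D$ and variance $3D$.

Fix a large integer $k$ and $\varepsilon\in(0,1)$, and put $R=2^k$. The nodes of level $j$, for $1\le j\le k$, are the words $a\in\{0,\dots,k-1\}^j$. Form the list

> nodes of level $k$, symbol $k$, nodes of level $k-1$, symbol $k-1$, …, nodes of level 1, symbol 1, symbol 0,

with each level in lexicographic order. It has $M\le2k^k$ entries. Give the $\nu$th entry the number $R^{2(M+\nu)}$, written $s(a)$ for a node $a$ and $D_j$ for the symbol $j$. Thus $D_0=R^{4M}$. For $a$ of level $j$ put
$$T(a)=D_1+\sum_{l\le j}a_lD_l,\qquad t(a)=T(a)-s(a).$$
The $t(a)$ are positive multiples of 4 and increase along each level.

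* *Line $j$* contains, for each node $a$ of level $j$ in order, a delay followed by a trap of mean $Rs(a)$, also called $a$. The means of the delays in the line that precede trap $a$ add up to $t(a)$.
* *Comb $j$* is a series of $k-1$ delays of mean $D_j$ leading to line $j$. It is entered at a random point, so that the number $b$ of delays to be crossed is uniform on $\{0,\dots,k-1\}$.

The stage consists of a waiting delay of mean $D_0$, then comb $k$, line $k$, comb $k-1$, line $k-1$, and so on to line 1 and an exit state. With probability $\varepsilon$ it is entered at the waiting delay. For each $j$, with probability $(1-\varepsilon)/k$, it is entered directly at the start of line $j$.

**Lemma 4** *Let the exit be absorbing, and let the stage be entered at an independent time $\tau$ with $\mathbf E\tau\le R$. The following hold for large $k$.*

*(a) The mean time spent before the exit is at most $D_0+D_0/R$.*

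*(b) At any given time, each trap has probability at most $3/k$.*

*(c) Let $0\le\varphi\le1$. For each branch, and for each set of siblings, there is a time $n\in[D_1,2D_0]$ at which, up to an error $O(1/R)$,*
$$\mathbf E\varphi(Z(n))\in(1-\varepsilon)\bar\varphi+[0,\varepsilon]\qquad\text{for a branch},$$
$$\mathbf E\varphi(Z(n))=(1-\varepsilon)\varphi(\mathrm{exit})+\varepsilon\bar\varphi\qquad\text{for siblings}.$$
*Here $\bar\varphi$ is the average of $\varphi$ over the $k$ traps concerned.*

**Proof.** Everything after the waiting delay has total mean at most $4k^2D_1\le D_0/R$. This gives *(a)*.

For *(b)*, fix a trap of level $j$. Direct entry to line $j$ has probability at most $1/k$, and every other route to the trap passes through comb $j$. Generate all holding times in advance, and condition on everything except the choice $b$ in this comb. Different values of $b$ give arrival times at least $D_j/4$ apart. So at most one of them puts the chain in the trap at the given time, unless the trap holds for more than $D_j/4$ steps. That exception has probability at most $4/R\le1/k$.

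For *(c)*, let $a$ have level $j$. After direct entry to line $j$, its *scheduled* arrival time is $t(a)$. After entry at the waiting delay and the choice $b$ in comb $j$, it is $e_j+bD_j+t(a)$. Here $e_j$ is $D_0$ plus the means of the delays in lines $k,\dots,j+1$.

The actual arrival time differs from the scheduled one by at most four terms:

* $\tau$, of mean at most $R$;
* time in earlier traps, of mean at most $2s(a)/R$;
* time in combs $k,\dots,j+1$, of mean at most $2ks(a)/R^2$;
* centred fluctuations of the other delays, of standard deviation at most $\sqrt{6D_0}\le s(a)/R$.

The mean absolute difference is at most $5s(a)/R$, while the trap has mean $Rs(a)$. So with probability $1-O(1/R)$ the chain is in $a$ from $s(a)/2$ to $3s(a)/2$ steps after the scheduled time.

For the branch ending at a leaf $a$, take $n=T(a)$. If $a'$ is the node of level $j$ on this branch, then $0\le n-T(a')\le s(a')/2$. Given direct entry to line $j$, the chain is therefore in $a'$ at time $n$ with probability $1-O(1/R)$. This gives the first formula.

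For a set of siblings of level $j$ with last member $a$, take $n=e_j+T(a)$. Given entry at the waiting delay and the choice $b$, the chain is at the sibling with last letter $k-1-b$, with probability $1-O(1/R)$. Given any direct entry, it has reached the exit with probability $1-O(1/R)$, because $n\ge D_0$. This gives the second formula. ∎

**Proof of Theorem 2.** Let the sequence $\varepsilon_i$ take every rational value in $(0,1)$ infinitely often. Put stages with parameters $(k_i,\varepsilon_i)$ in series, and number the states $0,1,2,\dots$ so that every move increases the number. Let $h_0=0$, and let $h_i$ be the exit of stage $i$. From $h_i$ the chain enters stage $i+1$ with probability $\alpha_i$ per step, where $\alpha_0=1/4$. Call this kernel $K_0$.

*Reversibility.* Given $\beta_i\in(0,1/4]$, put $\mu(0)=1$ and $\mu(w)=\mu(w-1)/\beta_i$ for $h_{i-1}<w\le h_i$. For $z<w$ set
$$K(z,w)=K_0(z,w),\qquad K(w,z)=\mu(z)K_0(z,w)/\mu(w),$$
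and put the remaining probability on the diagonal.

A backward step from a state in $(h_{i-1},h_i]$ has probability at most $\beta_i$. For $i\ge1$, let $\alpha_i$ be the probability of one fixed strictly decreasing path from $h_i$ to 0. Then $\alpha_i\le\beta_i$, so $K(z,z)\ge1/2$. The chain is irreducible and is reversible with respect to the infinite measure $\mu$.

*Recurrence.* Start at 0. Let $\tau_i$ be the first time stage $i$ is entered, and $\sigma_i$ the first visit to $h_i$. From $h_i$, a forward step and the chosen path to 0 are equally likely. So, given the past, the chain visits 0 between $\sigma_i$ and $\tau_{i+1}$ with probability at least $1/2$. It is therefore recurrent, and it is null recurrent because $\mu$ is infinite.

*Parameters.* The finite number $\mathbf E\tau_i$ is determined by the earlier stages. Choose $k_i\ge i$ large enough for Lemma 4, with $2^{k_i}\ge\mathbf E\tau_i$. Write $D_0^{(i)}$ for the corresponding $D_0$.

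At $\beta_i=0$, the state $h_i$ can be reached from every smaller state, so the mean hitting times are continuous there. For all small $\beta_i$ they are bounded by some $G_i$, and Lemma 4*(a)* gives $\mathbf E\sigma_i\le2D_0^{(i)}$. Moreover
$$\mathbf E\tau_{i+1}\le G_i+(1+\beta_iG_i)/\alpha_i,$$
which grows only polynomially in $1/\beta_i$. Put $N_i=(\mathbf E\tau_{i+1})^2$. We can choose $\beta_i$ so small that, in addition,
$$\beta_iD_0^{(i)}\le1/i,\qquad \beta_iG_i\log N_i\le2^{-i}.\tag{9}$$

Finally, replace $h_i$, for $i\ge1$, by $\lceil N_i\rceil$ copies, and each delay state of stage $i$ by $k_i$ copies. On arriving at a state, the chain picks a copy uniformly and keeps it while it holds. This preserves irreducibility, reversibility, null recurrence and the holding probabilities. Traps are not copied.

*Atoms.* Let $N_{i-1}\le n<N_i$. Then $\Pr[\tau_i>n]\le n^{-1/2}$. For each $j\ge i$, consider two further events.

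* A backward step occurs between $\tau_j$ and $\sigma_j$. This has probability at most $\beta_jG_j$.
* $\sigma_j\le n$ but $Z(n)<h_j$. By summing over the time of the last visit to $h_j$, this also has probability at most $\beta_jG_j$.

By (9), all these exceptions together have probability $O(1/\log n)$. Outside them, for some $j\ge i$, the chain is either at $h_j$ or on its first passage through stage $j$, with no backward step since $\tau_j$.

Each copy of $h_j$ has probability at most $1/N_j\le1/n$. A path without backward steps is no more likely under $K$ than under $K_0$. So Lemma 4*(b)*, the copying and Markov's inequality show that first passage contributes at most
$$\min\{3/k_j,\ 2D_0^{(j)}/n\}$$
to any one state. If $n\ge(2D_0^{(j)})^2$, this is at most $n^{-1/2}$. Otherwise $\log\log n\le2k_j\log k_j$, so that $1/k_j=O(\log\log\log n/\log\log n)$. This proves the bound on $m(n)$.

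*Oscillation.* Given $B$, let $\varphi(z)$ be the fraction of the copies of $z$ that lie in $B$. Then $p_n(B)=\mathbf E\varphi(Z(n))$, and $\varphi$ is 0 or 1 on each trap. From time $\tau_i$ on, couple the chain with the absorbing stage of Lemma 4. By (9), the coupling fails by time $2D_0^{(i)}$ with probability at most $4/i$. So Lemma 4*(c)* holds for $p_n(B)$, with errors tending to zero as $i\to\infty$.

Take a positive rational $\varepsilon<\min(\underline p,1-\overline p)$ and a late stage with $\varepsilon_i=\varepsilon$. A branch labelled entirely 1 would give $p_n(B)\ge1-\varepsilon-o(1)$. A branch labelled entirely 0 would give $p_n(B)\le\varepsilon+o(1)$. Neither is possible for large $i$.

Hence the stage has one set of siblings labelled entirely 0 and another labelled entirely 1. At the two corresponding times, the values of $p_n(B)$ differ by $\varepsilon+o(1)$. So $\overline p-\underline p\ge\varepsilon$, which proves (8).

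Orey's theorem extends (8) to every initial state, and irreducibility extends the bound on $m(n)$. A limit that is not a point mass has a continuity set of probability strictly between 0 and 1, which (8) forbids. ∎

## 4. Discussion

Theorem 1 shows that the mere existence of an ergodic marginal says very little about a chain. Lavine [2003] exhibits two kernels with the same improper invariant measure and different marginal limits. Both have $m(n)=O(n^{-1/2})$, so each of them attains every target after a suitable relabelling. The relabelling depends on the kernel and the target, and is not offered as a practical sampler.

Theorem 2 limits what any marginal ergodic theorem can achieve. For its chain, valid bounds on the $\liminf$ and $\limsup$ of $\Pr[X(n)\in B]$ can coincide only at 0 or 1, whatever change of variables is made.

The two theorems leave a gap of a factor $\log\log\log n$, which we have not closed. For random labels there is no gap. If $\inf_zK(z,z)>0$, Lemma 1 applies to all states, and the proof of (7) needs neither recurrence nor Lemma 3. With the Borel–Cantelli lemma, it shows that under Condition A independent fair labels almost surely give the limit Bern(.5). The next example shows that this fails if $m(n)\log\log n$ is merely bounded.

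**Example 2** Replace each stage by $k$ parallel rows of $4^k$ traps, each row entered with probability $1/k$. Give the $\nu$th trap in each row the mean $R^{2\nu+1}$. At time $R^{2\nu}$ the chain is in column $\nu$ with probability $1-O(1/R)$. Each trap always has probability at most $1/k$, and the iterated logarithm of the stage's mean duration is $O(k)$. Joining the stages as in the proof of Theorem 2 gives a reversible null recurrent chain with $K(z,z)\ge1/2$ and $m(n)=O(1/\log\log n)$.

Under independent fair labels, the probability that a stage has no column labelled entirely 1 is at most $\exp(-2^k)$, and likewise for 0. So almost surely the set $B$ of states labelled 1 has $\liminf p_n(B)=0$ and $\limsup p_n(B)=1$.
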